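# A SHORT PROOF OF THE 2-WASSERSTEIN BOUND FOR LANGEVIN SAMPLING IN A NON-CONVEX SETTING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Huang's 2-Wasserstein guarantee for the overdamped Langevin algorithm, with all of its constants, for smooth potentials that are strongly convex at large distances. The main observation is that such a potential lies within $MR^2/8$ of a strongly convex one. A single differential inequality for the relative entropy then replaces the reflection coupling, the auxiliary distance function and the summation of one-step errors.

**Keywords:** Langevin Monte Carlo; Wasserstein distance; convex envelope; logarithmic Sobolev inequality

**2010 MR Subject Classification:** 60H10; 65C30; 65C05

## 1 Introduction

A probability density $p^*\propto e^{-U}$ on $\mathbb R^d$ can be sampled approximately by simulating the Langevin diffusion

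$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dB_t,\tag{1.1}$$

which leaves $p^*$ invariant. Freezing the drift on intervals of length $h$ gives

$$d\tilde x_t=-\nabla U(\tilde x_{kh})\,dt+\sqrt2\,dB_t,\qquad t\in[kh,(k+1)h).\tag{1.2}$$

The law $p^{(n)}$ of $\tilde x_{nh}$ is that of the $n$th iterate of Langevin Monte Carlo (LMC). The problem is to find explicit $h$ and $n$ for which $W_2(p^{(n)},p^*)\le\varepsilon$.

For strongly convex $U$, non-asymptotic bounds were obtained by Dalalyan [1] in total variation, by Durmus and Moulines [2] in $W_2$, and by Cheng and Bartlett [3] in relative entropy. Vempala and Wibisono [4] showed that a logarithmic Sobolev inequality can replace convexity when the initial law has finite relative entropy.

Now suppose that $\nabla U$ is $M$-Lipschitz, and is $m$-strongly monotone only between points more than $R$ apart. Eberle [5] proved $W_1$ contraction of (1.1) by reflection coupling, and Cheng et al. [6] deduced that $\tilde O(e^{cMR^2}d/\varepsilon^2)$ steps suffice in $W_1$. In $W_2$, the coupling of Majka, Mijatović and Szpruch [7] gives a number of steps of order $d^2/\varepsilon^4$.

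Huang [8, Theorem 3.3] stated the order $d/\varepsilon^2$ in $W_2$ with explicit constants. His argument combines reflection coupling, a concave function of the squared distance, and discretization and moment estimates quoted from [6]. It is incomplete as written. The Itô expansion of the squared distance in his Proposition 3.1 lacks the term $8\,dt$, and the factor $\sqrt2$ in his one-step recursion is not compounded when the recursion is iterated.

The work closest to ours in method compares $U$ with a strongly convex function. Ma et al. [9] did this by convexification, with oscillation $16MR^2$, for potentials that are strongly convex outside a fixed ball. They then applied the Holley–Stroock lemma. Under the two-point assumption used here, Y. Lu [10, Lemma 3.1] recently obtained oscillation $(M+m)R^2/2$, on the way to proving $W_p$ contraction of (1.1). Together with [4], these results give the order $d/\varepsilon^2$, but with larger exponents than Huang's and from a start of finite entropy.

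Two questions therefore remain: can such a comparison reach the exponent $MR^2/8$ of [8], and can one start from a point without losing the constants? Propositions 3.1 and 3.2 answer both positively, and Theorem 3.3 deduces Huang's theorem. Its hypotheses are taken as they are used in his proof; Remark 3.4 explains why this is necessary. We quote only four classical facts, none of which involves the algorithm or convexity at large distances.

Differentiating the entropy along (1.2) is the method of [3, 4]. Proposition 3.2 uses the coupling by change of measure of Arnaudon, Thalmaier and Wang [11]; related entropy estimates beyond convexity appear in [12, 13]. Our contributions are the estimate of the convex envelope, the choice of the coupling drift, and the resulting short proof.

## 2 Notations, Definitions and Assumptions

We write $|\cdot|$ for the Euclidean norm. As in [6, 8], $U\in C^1(\mathbb R^d)$ satisfies the following conditions with $M,m,R>0$.

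(A1) $\nabla U$ is $M$-Lipschitz.

(A2) $\nabla U(0)=0$.

(A3) $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|>R$.

In particular $m\le M$. Throughout, (1.2) starts at a point $x^{(0)}$ with $|x^{(0)}|\le R$, and $0<h\le m/M^2$. Let $\rho_t$ be the law of $\tilde x_t$. We regard (1.2) as (1.1) with an error in the drift:

$$d\tilde x_t=(-\nabla U(\tilde x_t)+\eta_t)\,dt+\sqrt2\,dB_t,\qquad \eta_t=\nabla U(\tilde x_t)-\nabla U(\tilde x_{\lfloor t/h\rfloor h}).\tag{2.1}$$

Our estimates involve three constants:

$$\alpha=m\exp\Big(-\frac{d}{d+1}\cdot\frac{MR^2}{8}\Big),\qquad D=d+\frac{MR^2}4+mR^2,\qquad \delta=\Big(2M^2dh+\frac{2DM^4h^2}{m}\Big)^{1/2}.$$

The distance $W_2(\rho,p^*)$ is the infimum of $(\mathbb E|X-Y|^2)^{1/2}$ over couplings $X\sim\rho$, $Y\sim p^*$. The relative entropy and the Fisher information are

$$H(\rho)=\int\rho\log\frac{\rho}{p^*},\qquad I(\rho)=\int\rho\,\Big|\nabla\log\frac{\rho}{p^*}\Big|^2 .$$

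The four classical facts are the following.

**(C1) Convex envelope** [14, Section X.1.5]. Let $F:\mathbb R^d\to\mathbb R$ be continuous with $F(x)/|x|\to\infty$ as $|x|\to\infty$, and let $G$ be its largest convex minorant. Every $x$ is a convex combination $\sum\lambda_iy_i$ of at most $d+1$ points such that $G(x)=\sum\lambda_iF(y_i)$.

**(C2) Bakry–Émery and Holley–Stroock** [15, 16]. If $U=\frac\mu2|\cdot|^2+G+\varphi$ with $\mu>0$, $G$ convex and $0\le\varphi\le\beta$, then $2\mu e^{-\beta}H\le I$. Smoothness of $G$ is not needed [17].

**(C3) Otto–Villani** [18, 19]. If $2\alpha H\le I$, then $\alpha W_2^2(\rho,p^*)\le2H(\rho)$ for every $\rho$.

**(C4) Girsanov.** If $dy_t=(-\nabla U(y_t)+v_t)\,dt+\sqrt2\,dB_t$, with $y_0\sim p^*$ and $v$ progressively measurable, then

$$H(\operatorname{Law}(y_s))\le\frac14\,\mathbb E\int_0^s|v_t|^2dt .$$

For bounded $\int_0^s|v_t|^2dt$, the right side of (C4) is the entropy of the underlying probability relative to the Girsanov measure under which $y$ is a stationary solution of (1.1). The general case follows by stopping and the lower semicontinuity of $H$.

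**Lemma 2.1** The following estimates hold.

(E1) If $x-y=r\omega$ with $r>0$ and $|\omega|=1$, then
$$\langle\nabla U(x)-\nabla U(y),\omega\rangle\ge\max\{-Mr,\ mr-M(R-r)_+\}.$$

(E2) $\int|y|^2p^*(y)\,dy\le D/m-R^2$, and $\mathbb E|\tilde x_t|^2\le2D/m$ for all $t\ge0$.

(E3) $\mathbb E|\eta_t|^2\le\delta^2$ for all $t\ge0$.

**Proof of Lemma 2.1** (E1) The first bound is (A1), and for $r>R$ the second is (A3). For $r\le R$, put $x'=y+R\omega$. By (A3) and continuity, $\langle\nabla U(x')-\nabla U(y),\omega\rangle\ge mR\ge mr$. Replacing $x'$ by $x$ costs at most $M(R-r)$.

(E2) Taking $y=0$ in (E1) gives $\langle\nabla U(x),x\rangle\ge m|x|^2-MR^2/4$. By integration by parts, the left side has mean $d$ under $p^*$. This proves the first claim. For $0\le\tau\le h$, the same inequality and $|\nabla U(x)|\le M|x|$ give

$$\mathbb E|\tilde x_{kh+\tau}|^2\le(1-2m\tau+M^2\tau^2)\,\mathbb E|\tilde x_{kh}|^2+2D\tau\le(1-m\tau)\,\mathbb E|\tilde x_{kh}|^2+2D\tau .$$

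Since $m\tau\le1$ and $|x^{(0)}|^2\le2D/m$, the second claim follows by induction on $k$.

(E3) We have $\mathbb E|\tilde x_{kh+\tau}-\tilde x_{kh}|^2=2d\tau+\tau^2\,\mathbb E|\nabla U(\tilde x_{kh})|^2$. Now apply (A1) and (E2). $\square$

## 3 Main Result

We first prove a logarithmic Sobolev inequality for $p^*$. After a quadratic is subtracted from $U$, the points where a supporting hyperplane touches the graph share the same gradient. By (A3) they lie within $R$ of one another, which limits how far the graph can rise between them.

**Proposition 3.1** For every density $\rho$, we have $2\alpha H(\rho)\le I(\rho)$.

**Proof of Proposition 3.1** Fix $0<\mu<m$ and put $F=U-\frac\mu2|\cdot|^2$. By (A2) and (A3), $F$ grows quadratically. Let $G$ be its convex envelope. Given $x$, choose $\lambda_i>0$ and $y_i$ as in (C1). Let $\ell\le G$ be an affine function with $\ell(x)=G(x)$, and let $q$ be its gradient.

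Since $F-\ell\ge0$ and $\sum\lambda_i(F-\ell)(y_i)=0$, each $y_i$ minimizes $F-\ell$. Hence $\nabla F(y_i)=q$, and so $\nabla U(y_i)-\nabla U(y_j)=\mu(y_i-y_j)$. As $\mu<m$, (A3) forces

$$|y_i-y_j|\le R.$$

We next use the error formula for the trapezoidal rule,

$$\phi(1)-\phi(0)-\tfrac12\big(\phi'(0)+\phi'(1)\big)=\int_0^1\big(\tfrac12-t\big)\phi''(t)\,dt,$$

with $\phi(t)=F(y_i+t(x-y_i))$. The quadratic part of $F$ contributes zero to the integral. Since $\int_0^1|\frac12-t|\,dt=\frac14$, (A1) gives

$$F(x)-F(y_i)\le\tfrac12\langle\nabla F(x)+q,\,x-y_i\rangle+\tfrac M4|x-y_i|^2 .$$

When we average with the weights $\lambda_i$, the inner products cancel. Therefore

$$0\le F(x)-G(x)\le\frac M4\sum_i\lambda_i|x-y_i|^2=\frac M8\sum_{i\ne j}\lambda_i\lambda_j|y_i-y_j|^2\le\frac{MR^2}8\cdot\frac d{d+1},$$

where the last step uses $\sum\lambda_i^2\ge1/(d+1)$. Apply (C2) with $\varphi=F-G$ and let $\mu\uparrow m$. $\square$

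The initial entropy is infinite. To bound the entropy at a later time, we steer a process started from $p^*$ onto the path of the algorithm.

**Proposition 3.2** At time $s=1/(4m)$, we have $2\sqrt{H(\rho_s)}\le\delta\sqrt s+\sqrt{12D}$.

**Proof of Proposition 3.2** Let $g(r)=M\min\{r,(R-r)_+\}$, so that $\int_0^\infty g=MR^2/4$. Take $y_0\sim p^*$ independent of $B$, and put $z_0=y_0-x^{(0)}$ and $a=|z_0|/s$. Along each path of $\tilde x$, solve the ordinary differential equation

$$\dot z_t=\nabla U(\tilde x_t)-\nabla U(\tilde x_t+z_t)-w_t,\qquad w_t=\big(a+2g(|z_t|)\big)\frac{z_t}{|z_t|},$$

until $z$ reaches $0$. From then on set $z_t=w_t=0$. The right side is locally Lipschitz in $z\ne0$, so the solution is unique and adapted.

By (E1), while $r_t=|z_t|$ is positive it satisfies $-\dot r_t\ge a+g(r_t)$. In particular $z_s=0$. Since $(a+2g)^2\le(a+4g)(a+g)$, we also get

$$\int_0^s|w_t|^2dt\le\int_0^s\big(a+4g(r_t)\big)(-\dot r_t)\,dt\le\frac{|z_0|^2}s+MR^2 .$$

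By (E2), $\mathbb E|z_0|^2\le2\mathbb E|y_0|^2+2R^2\le2D/m$. The right side therefore has mean at most $8D+MR^2\le12D$.

By (2.1), the process $y_t=\tilde x_t+z_t$ satisfies the equation in (C4) with $v=\eta-w$, and $y_s=\tilde x_s$. The claim follows from (C4), (E3) and the triangle inequality in $L^2(dt\otimes\mathbb P)$. $\square$

We can now prove the main theorem.

**Theorem 3.3** Assume (A1)–(A3), $|x^{(0)}|\le R$ and $0<h\le m/M^2$. Then for every $n\ge0$,

$$W_2(p^{(n)},p^*)\le\sqrt{\frac{10D}\alpha}\;e^{-\alpha nh}+\frac\delta\alpha .\tag{3.1}$$

In particular, let $\varepsilon>0$ and $T=\max\{R^2/8,\,1/m\}$. If

$$h\le h_\varepsilon:=\min\left\{\frac{\varepsilon e^{-3MR^2/16}}{32\,TM^2\sqrt{160R^2+16d/m}},\ \frac{\varepsilon^2e^{-3MR^2/8}}{128\,T^2M^2d}\right\}\tag{3.2}$$

and

$$n\ge\frac{Te^{MR^2/8}}h\,\log\left(\frac{\sqrt{320R^2+32d/m}}\varepsilon\,e^{MR^2/16}\right),\tag{3.3}$$

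then $W_2(p^{(n)},p^*)\le\varepsilon$.

**Proof of Theorem 3.3** *Decay of the entropy.* For $t\in(kh,(k+1)h]$, the density $\rho_t$ is a Gaussian convolution of a law with Gaussian tails. We may thus differentiate $H(\rho_t)$ under the integral and integrate by parts. The Fokker–Planck equation of (2.1) is

$$\partial_t\rho_t=\nabla\cdot\Big(\rho_t\nabla\log\frac{\rho_t}{p^*}-\rho_t\,\mathbb E[\eta_t\mid\tilde x_t=\cdot\,]\Big).$$

With (E3) and the Cauchy–Schwarz inequality, it gives

$$\frac d{dt}H(\rho_t)=-I(\rho_t)+\mathbb E\Big\langle\eta_t,\nabla\log\frac{\rho_t}{p^*}(\tilde x_t)\Big\rangle\le-\sqrt{I(\rho_t)}\,\Big(\sqrt{I(\rho_t)}-\delta\Big).\tag{3.4}$$

There is no upward jump of $H(\rho_t)$ just after a grid point $kh>0$. Indeed, for small $\tau$ the map $x\mapsto x-\tau\nabla U(x)$ raises $\int\rho\log\rho$ by at most $-d\log(1-M\tau)$, convolution does not raise it, and $\mathbb EU(\tilde x_t)$ is continuous.

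Put $u_t=\sqrt{2\alpha H(\rho_t)}$. By Proposition 3.1 and (C3),

$$\alpha W_2(\rho_t,p^*)\le u_t\le\sqrt{I(\rho_t)} .$$

Wherever $u_t>\delta$, (3.4) therefore yields $\dot u_t\le-\alpha(u_t-\delta)$. Thus $e^{\alpha t}(u_t-\delta)_+$ is non-increasing. At $s=1/(4m)$ we have $\alpha s\le1/4$, and Proposition 3.2 gives $u_s\le\delta+\sqrt{6\alpha D}$. Hence, for $t\ge s$,

$$W_2(\rho_t,p^*)\le\sqrt{6D/\alpha}\;e^{-\alpha(t-s)}+\delta/\alpha .$$

This also holds for $t<s$, because (E2) gives $W_2^2(\rho_t,p^*)\le6D/m\le6D/\alpha$. Since $6e^{2\alpha s}\le6\sqrt e<10$, we obtain (3.1).

*The constants.* Write $b=MR^2/8$, $K=10R^2+d/m$ and $\theta=e^{b/(d+1)}\ge1$. Then

$$\alpha=m\theta e^{-b}\ge\frac{\theta}{Te^{b}} .$$

With $\xi=b/(2d)$ we have $2\theta\ge2e^\xi\ge2+2\xi+\xi^2\ge1+4\xi$. This says that $d+2b\le2\theta d$, so $D\le2\theta mK$.

Condition (3.3) implies $e^{-\alpha nh}\le e^{-nh/(Te^b)}\le\varepsilon/\sqrt{32Ke^b}$, while $10D/\alpha\le20Ke^b$. The first term of (3.1) is thus at most $\varepsilon\sqrt{5/8}<4\varepsilon/5$. For the second term, (3.2) gives

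$$\frac{\delta^2}{\alpha^2}\le T^2e^{2b}\big(2M^2dh+4KM^4h^2\big)\le\varepsilon^2e^{-b}\Big(\frac1{64}+\frac1{4096}\Big)<\frac{\varepsilon^2}{25}.$$

The two terms add up to less than $\varepsilon$. $\square$

**Remark 3.4** The proof in [8] assumes $h\le m/(512M^2)$, which is stronger than our condition $h\le m/M^2$. It also divides by the actual step size $h$ in its formula (3.5), as we do in (3.3). The printed statement omits the first condition and divides by $h_\varepsilon$.

Both points must be read as in that proof. Take $U(x)=x^2/2$, $d=m=M=R=1$ and $x^{(0)}=0$. For fixed $n$, we have $W_2(p^{(n)},p^*)\to1$ as $h\to0$, so $n$ must depend on $h$. For very large $\varepsilon$, (3.2) alone permits $h=3$, and then the variance of $p^{(n)}$ diverges.

The stability condition is automatic whenever the logarithm in (3.3) is non-negative, since then $h_\varepsilon\le\sqrt{32}/(128\,TM^2)<m/M^2$. In that range, Theorem 3.3 with $h=h_\varepsilon$ gives exactly the printed step size and iteration count, with no further hypothesis.

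**Remark 3.5** For small $\varepsilon$, (3.1) allows $h$ of order $\alpha^2\varepsilon^2/(M^2d)$. Then $\tilde O\big(e^{3MR^2/8}M^2d/(m^3\varepsilon^2)\big)$ iterations suffice, whereas (3.2) and (3.3) give the exponential factor $e^{MR^2/2}$.
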